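# SHARP CONVERGENCE RATES FOR THE LOG-BARRIER APPROXIMATION OF RISK-AVERSE PDE-CONSTRAINED OPTIMIZATION PROBLEMS WITH QUADRATIC GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex combinations of the mean and the conditional value-at-risk (CVaR) lead to nonsmooth optimization problems. Garreis, Surowiec, and Ulbrich smoothed these problems by a logarithmic barrier with parameter $\mu$ and proved, without a rate, that weak accumulation points of the smoothed minimizers are optimal. We determine the rate when, near a solution, the objective grows quadratically and the random loss is weakly convex and Lipschitz as a map from controls into $L^\infty$. The control error is then at most a multiple of an explicit function $\Psi(\mu)$ built from the distribution of the optimal loss. For every distribution with finite mean, a single convex problem attains this bound for all $\mu>0$, up to an absolute constant. The rate ranges from $\mu$ to $\sqrt\mu$, and every intermediate power occurs. Under a slope condition, the upper bound extends to nearby stationary points. For unconstrained, strongly convex quadratic problems with finitely many controls and bounded coefficients, we also prove a nearly linear rate for almost every risk level and linear cost term, whatever the probability measure. For the elliptic test problem of the cited authors, we obtain the control error $O(\mu^{2/3})$.

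**Key words.** Risk-Averse Optimization, PDE-Constrained Optimization, Conditional Value-at-Risk, Interior-Point Methods, Central Path, Error Estimates

**AMS subject classifications.** 49J45, 49K40, 90C15, 90C31, 90C51.

## 1. Introduction.

When a partial differential equation (PDE) has uncertain inputs, a control that performs well on average may perform badly in rare scenarios. Risk measures account for such scenarios, but the most popular ones are not differentiable and are usually smoothed before a Newton-type method is applied. Since the smoothed problems become harder as the smoothing parameter decreases, one needs to know how small this parameter has to be.

We study this question for the problem

$$\min_{z\in\mathcal Z_{\rm ad}} f(z):=\mathcal R(g(z))+\wp(z). \tag{1.1}$$

Here $\wp$ is a convex control cost and $g(z)=\mathcal J(S(z))$ is a random loss, which depends on $z$ through the solution $S(z)$ of a PDE. For $0\le a_1<1<a_2$, the risk measure is

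$$\mathcal R(X):=\min_{t\in\mathbb R}\{t+\mathbb E[v(X-t)]\},\qquad v(s):=\max\{a_1s,a_2s\}. \tag{1.2}$$

With $a:=a_2-a_1$ and $\beta:=(a_2-1)/a$, we have $\mathcal R=a_1\mathbb E+(1-a_1)\mathrm{CVaR}_\beta$.

Garreis, Surowiec, and Ulbrich [10] replace $\mathcal R$ by their log-barrier risk measure $\mathcal R_\mu$ and minimize $f_\mu:=\mathcal R_\mu\circ g+\wp$. They prove that $\mathcal R_\mu$ Γ-converges to $\mathcal R$ as $\mu\downarrow0$. For completely continuous $S$, they deduce that weak accumulation points of minimizers $z_\mu$ of $f_\mu$ solve (1.1) [10, Thms. 6.6 and 6.7]. No rate is given.

For other smoothings, Kouri and Surowiec [11, 12] establish the consistency of minimizers and stationary points. In that setting, a uniform smoothing error of order $\mu$ and quadratic growth give the control error $O(\sqrt\mu)$. The same order is familiar for central paths in optimal control, see [13, 16, 17], and for degenerate nonlinear programs, see Wright and Orban [18]. Better estimates are known under regularity hypotheses. Schiela and Weiser [14] exploit a bound on the measure of the set where complementarity is nearly degenerate. Chen et al. [5] obtain first- and second-order bounds on the smoothing bias of statistical estimators with regular data distributions. The recent papers [1] and [2] analyze, respectively, a Bregman proximal method for CVaR and barrier methods for nonconvex problems in Hilbert space. To our knowledge, the rate for a general loss distribution has not been identified, even for convex problems.

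The goal of this paper is to identify it. Let $X$ be an integrable random variable with a $\beta$-quantile $t$, and let $\kappa>0$. For $\tau>0$, define

$$m(\tau):=a\min\{\mathbb P(X\le t+\tau)-\beta,\ \beta-\mathbb P(X<t-\tau)\},\qquad I_\mu(\tau):=\mathbb E\Big[\frac{\mu}{\mu/a+\tau+|X-t|}\Big],$$

and set

$$\Psi(\mu):=\inf_{\tau>0}\big\{\min\{\kappa\tau,m(\tau)\}+I_\mu(\tau)\big\}. \tag{1.3}$$

Suppose that, on a neighborhood of $z^\star$, the objective grows quadratically with modulus $\alpha$, and $g$ is $\rho$-weakly convex and $L$-Lipschitz in the $L^\infty$-norm. Take $X=g(z^\star)$ and $\kappa=\alpha/L^2$. Our main result, Theorem 4.4, shows that the minimizers of $f_\mu$ over this neighborhood satisfy

$$\|z_\mu-z^\star\|\le C\,\big(1+\ln(1+\rho/\alpha)\big)\,\frac L\alpha\,\Psi(\mu)\qquad\forall\,\mu>0,$$

with an absolute constant $C$. Conversely, for every law with finite mean and all $\alpha,L>0$, Theorem 5.1 provides a convex problem with

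$$\|z_\mu-z^\star\|\ge\frac18\,\frac L\alpha\,\Psi(\mu)\qquad\forall\,\mu>0 .$$

Thus $\Psi$ is the exact worst-case order among problems with a given law of the optimal loss. Individual problems may converge faster. We assume neither a density, nor strict complementarity, nor uniqueness of the quantile or the multiplier.

Section 2 collects the preliminaries. Section 3 contains the estimates for $\mathcal R_\mu$, which we apply to minimizers and stationary points in Section 4. In Section 5, we prove the lower bound and evaluate $\Psi$. Section 6 shows that slow convergence is exceptional for convex quadratic problems with finitely many controls. Section 7 treats the model problem of [10].

## 2. Notation, Assumptions, and Preliminaries.

### 2.1. Risk Measures.

We fix a probability space $(\Omega,\mathcal F,\mathbb P)$ and write $\|\cdot\|_p$ for the norm of $L^p=L^p(\Omega,\mathcal F,\mathbb P)$. The following facts are standard [15, Chap. 6]. For $X\in L^1$,

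$$\mathcal R(X)=\max_{\vartheta\in\mathfrak A}\mathbb E[\vartheta X],\qquad\mathfrak A:=\{\vartheta\in L^\infty: a_1\le\vartheta\le a_2,\ \mathbb E[\vartheta]=1\}.$$

The minimizers in (1.2) are the $\beta$-quantiles of $X$, that is, the numbers $t$ with $\mathbb P(X<t)\le\beta\le\mathbb P(X\le t)$. For any such $t$, the set of maximizers $\partial\mathcal R(X)$ consists of those $\vartheta\in\mathfrak A$ that equal $a_2$ on $\{X>t\}$ and $a_1$ on $\{X<t\}$.

The log-barrier risk measure is $\mathcal R_\mu(X):=\min_t\{t+\mathbb E[v_\mu(X-t)]\}$, where

$$v_\mu(s):=\min_{w>v(s)}\{w-\mu\ln(w-a_1s)-\mu\ln(w-a_2s)\}+\zeta(\mu) \tag{2.1}$$

and $\zeta(\mu):=\mu\big(\ln\frac{a\mu}{a_2-1}+\ln\frac{a\mu}{1-a_1}-2\big)$.

We use the following results of [10, Section 3]. The function $v_\mu$ is $C^2$ and strictly convex, with $v_\mu'(\mathbb R)=(a_1,a_2)$. The functional $\mathcal R_\mu$ is finite, convex, and Hadamard differentiable on $L^1$, with $\mathcal R_\mu(0)=0$ and $\mathcal R_\mu\ge\mathbb E$. The minimizing $t$, denoted by $\mathcal S_\mu(X)$, is the unique solution of $\mathbb E[v_\mu'(X-t)]=1$, and

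$$\nabla\mathcal R_\mu(X)=v_\mu'(X-\mathcal S_\mu(X))\in\mathfrak A .$$

Throughout, we write $\delta:=\mu/a$ and $T_\mu(s):=\min\{a_2-v_\mu'(s),\,v_\mu'(s)-a_1\}$.

**LEMMA 2.1.** *For $s\in\mathbb R$, the number $\vartheta=v_\mu'(s)$ satisfies*

$$s=\frac{\mu}{a_2-\vartheta}-\frac{\mu}{\vartheta-a_1}. \tag{2.2}$$

*In particular, $T_\mu(s)=a_2-\vartheta$ if $s\ge0$, $T_\mu(s)=\vartheta-a_1$ if $s\le0$, and*

$$\frac{\mu}{2\delta+|s|}\le T_\mu(s)\le\frac{\mu}{\delta+|s|}. \tag{2.3}$$

*Moreover, for all $X,X'\in L^1$,*

$$\mathcal R_\mu(X+X')\le\mathcal R_\mu(X)+\mathcal R(X'),\qquad|\mathcal S_\mu(X)-\mathcal S_\mu(X')|\le\|X-X'\|_\infty. \tag{2.4}$$

*Proof.* Let $w$ attain the minimum in (2.1) and put $\nu_i:=\mu/(w-a_is)$. Then $\nu_1+\nu_2=1$ and $\vartheta=a_1\nu_1+a_2\nu_2$. Hence $\nu_1=(a_2-\vartheta)/a$ and $\nu_2=(\vartheta-a_1)/a$, and the identity $as=\mu/\nu_1-\mu/\nu_2$ becomes (2.2). Consequently, $\mu/T_\mu(s)=|s|+\mu/(a-T_\mu(s))$. Since $0<T_\mu\le a/2$, this gives (2.3).

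By convexity,

$$\mathcal R_\mu(X+X')-\mathcal R_\mu(X)\le\mathbb E[\nabla\mathcal R_\mu(X+X')X']\le\mathcal R(X').$$

The last assertion follows from the equation for $\mathcal S_\mu$ and the monotonicity of $v_\mu'$. ∎

### 2.2. The Objective Functional.

Let $Z$ be a reflexive Banach space and let $\mathcal Z_{\rm ad}\subset Z$ be closed and convex. Let $\wp$ be proper, closed, convex, and finite somewhere on $\mathcal Z_{\rm ad}$. The next assumption is in force throughout.

**ASSUMPTION 2.2** (Properties of $g:\mathcal Z_{\rm ad}\to L^1$).

1. *On each bounded subset of $\mathcal Z_{\rm ad}$, the variables $|g(z)|$ have a common integrable majorant.*
2. *If $z_n\rightharpoonup z$ in $\mathcal Z_{\rm ad}$, then $\liminf_n g(z_n)\ge g(z)$ almost surely.*

Both properties follow from [10, Assumptions 4.1 and 4.2]. The growth conditions there give the first. The almost sure weak continuity of $S$, together with the convexity and continuity of the integrand of $\mathcal J$, gives the second.

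The subgradients of $\mathcal R$ and $\mathcal R_\mu$ are bounded and nonnegative. The subgradient inequality and Fatou's lemma therefore show that $f$ and $f_\mu$ are weakly sequentially lower semicontinuous on $\mathcal Z_{\rm ad}$.

## 3. Error Estimates for the Log-Barrier Risk Measure.

Under quadratic growth, the displacement of a minimizer is classically bounded through the size or the Lipschitz modulus of the perturbation [4, Section 4.4]. For $\mathcal R-\mathcal R_\mu$, the size carries an extra logarithm, and the Lipschitz modulus need not tend to zero. We instead compare an increment of $\mathcal R$ with a difference quotient of $\mathcal R_\mu$ over part of the same segment.

For $X_0,X_1\in L^1$ and $\lambda\in(0,1)$, put $X_\lambda:=(1-\lambda)X_0+\lambda X_1$ and

$$G_\lambda(X_0,X_1):=\mathcal R(X_1)-\mathcal R(X_0)-\frac{\mathcal R_\mu(X_1)-\mathcal R_\mu(X_\lambda)}{1-\lambda},\qquad\ell(\lambda):=\frac{\ln(1/\lambda)}{1-\lambda}.$$

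Note that $1\le\ell(\lambda)\le1+\ln(1/\lambda)$. We define $G_1$ and $\ell(1)=1$ as the limits for $\lambda\uparrow1$. The bounds in Propositions 3.2 and 3.4 then extend to $\lambda=1$.

The scalar counterpart of $G_\lambda$ is

$$k(y_0,y_1):=v(y_1)-v(y_0)-\frac{v_\mu(y_1)-v_\mu(y_\lambda)}{1-\lambda},\qquad y_\lambda:=(1-\lambda)y_0+\lambda y_1 .$$

Let $t_0$ be a $\beta$-quantile of $X_0$ and let $t_1:=\mathcal S_\mu(X_1)$. These points are optimal for $\mathcal R(X_0)$ and $\mathcal R_\mu(X_1)$, respectively. Using $t_1$ as a trial point for $\mathcal R(X_1)$, and $(1-\lambda)t_0+\lambda t_1$ as a trial point for $\mathcal R_\mu(X_\lambda)$, we obtain

$$G_\lambda(X_0,X_1)\le\mathbb E[k(X_0-t_0,X_1-t_1)]. \tag{3.1}$$

**LEMMA 3.1.** *For all $y_0,y_1\in\mathbb R$, we have $k(y_0,y_1)\le\min\{\mu\ell(\lambda),\,a|y_1-y_0|\}$. If $y_0,y_1$ have the same sign and $|y_0|,|y_1|\ge d>0$, then also $k(y_0,y_1)\le\mu|y_1-y_0|/(\delta+d)$.*

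*Proof.* Since $a_1<v_\mu'<a_2$, we have $v_\mu(y_\lambda)\le v_\mu(\lambda y_1)+(1-\lambda)v(y_0)$. By (2.3), $sv_\mu'(s)=v(s)-|s|T_\mu(s)\ge v(s)-\mu$. Therefore

$$v_\mu(y_1)-v_\mu(\lambda y_1)=\int_\lambda^1y_1v_\mu'(sy_1)\,\mathrm ds\ge(1-\lambda)v(y_1)-\mu\ln(1/\lambda).$$

These two inequalities give $k\le\mu\ell(\lambda)$.

By the mean value theorem, $k=v(y_1)-v(y_0)-v_\mu'(\tilde y)(y_1-y_0)$ for some $\tilde y$ between $y_0$ and $y_1$. All slopes of $v$ and $v_\mu$ lie in $[a_1,a_2]$, so $k\le a|y_1-y_0|$. If $y_0,y_1$ have the same sign, then $v$ is affine between them and $k\le T_\mu(\tilde y)|y_1-y_0|$. Now apply (2.3). ∎

As a first consequence, $\mathcal R_\mu\to\mathcal R$ uniformly on bounded subsets of $L^1$. Since $\mathcal R$ is continuous, this includes Γ-convergence on $L^1$.

**PROPOSITION 3.2.** *For all $X_0,X_1,X\in L^1$, we have $G_\lambda(X_0,X_1)\le\mu\ell(\lambda)$ and*

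$$0\le\mathcal R(X)-\mathcal R_\mu(X)\le\mu\big(1+\ln(1+a\|X\|_1/\mu)\big). \tag{3.2}$$

*Proof.* The first claim follows from (3.1) and Lemma 3.1. The left inequality in (3.2) follows from (2.4) and $\mathcal R_\mu(0)=0$. Taking $X_0=0$, $X_1=X$ and using $\mathcal R_\mu(\lambda X)\ge\lambda\mathbb E[X]$, we find

$$\mathcal R(X)-\mathcal R_\mu(X)\le\lambda(\mathcal R(X)-\mathbb E[X])+\mu\ln(1/\lambda)\le\lambda a\|X\|_1+\mu\ln(1/\lambda).$$

For $X\ne0$, choose $\lambda=\mu/(\mu+a\|X\|_1)$. ∎

We now bring in the distribution. Fix $X\in L^1$, a $\beta$-quantile $t$ of $X$, and $\kappa>0$. Let $m$, $I_\mu$, and $\Psi$ be as in (1.3).

**LEMMA 3.3.** *Let $r>0$ and suppose that $\|X_i-X\|_\infty\le r$ for $i=0,1$. Then*

$$G_\lambda(X_0,X_1)\le220\,\ell(\lambda)\,r\,I_\mu(r), \tag{3.3}$$

$$G_\lambda(X_0,X_1)\le32\,r\,\big(m(\tau)+I_\mu(\tau)\big)\qquad\forall\,\tau\ge4r. \tag{3.4}$$

*Proof.* Subtracting $t$ from all three variables, we may assume $t=0$. Since $\mathbb P(X_i<-r)\le\beta\le\mathbb P(X_i\le r)$, each $X_i$ has a $\beta$-quantile in $[-r,r]$. Fix $\bar\vartheta\in\partial\mathcal R(X_1)$. Then

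$$\bar\vartheta=a_2\ \text{ on }\{X>2r\},\qquad\bar\vartheta=a_1\ \text{ on }\{X<-2r\}. \tag{3.5}$$

Put $\sigma:=\mathcal S_\mu(X_\lambda)$ and $\vartheta:=v_\mu'(X_\lambda-\sigma)$. The subgradient inequalities for $\mathcal R$ at $X_1$ and for $\mathcal R_\mu$ at $X_\lambda$ give

$$G_\lambda(X_0,X_1)\le\mathbb E[(\bar\vartheta-\vartheta)(X_1-X_0)]\le2r\|\bar\vartheta-\vartheta\|_1. \tag{3.6}$$

*Step 1: (3.3) when $|\sigma|\ge6r$.* Suppose that $\sigma\ge6r$. On $\{X\le2r\}$, we have $\sigma-X_\lambda\ge5r-X\ge r+|X|$. Since $\mathbb E[\vartheta]=\mathbb E[\bar\vartheta]$, it follows from (3.5) and (2.3) that

$$\|\bar\vartheta-\vartheta\|_1=2\mathbb E[(\vartheta-\bar\vartheta)_+]\le2\mathbb E[(\vartheta-a_1)1_{\{X\le2r\}}]\le2I_\mu(r).$$

If $\sigma\le-6r$, the same argument gives $\|\bar\vartheta-\vartheta\|_1\le2\mathbb E[(a_2-\vartheta)1_{\{X\ge-2r\}}]\le2I_\mu(r)$. In both cases, (3.6) implies (3.3).

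*Step 2: (3.3) when $|\sigma|<6r$.* We use (3.1) with $|t_0|\le r$. By (2.4), $|t_1|\le8r$. Thus $y_i:=X_i-t_i$ satisfy

$$|y_0-X|\le2r,\qquad|y_1-X|\le9r,\qquad|y_1-y_0|\le11r.$$

Where $|X|\ge18r$, the last part of Lemma 3.1 applies with $d=|X|/2$ and gives

$$k(y_0,y_1)\le\frac{11r\mu}{\delta+|X|/2}\le\frac{33\,r\mu}{\delta+r+|X|}.$$

Where $|X|<18r$, the first part and $a=\mu/\delta$ give

$$k(y_0,y_1)\le\frac{11\,\ell(\lambda)\,r\mu}{\max\{r,\delta\}}\le\frac{220\,\ell(\lambda)\,r\mu}{\delta+r+|X|}.$$

Taking expectations proves (3.3).

*Step 3: (3.4).* Suppose first that $m(\tau)=a(\mathbb P(X\le\tau)-\beta)$. Define

$$\tilde\vartheta:=v_\mu'(X_\lambda-\tau/2),\qquad\chi:=a_1+a1_{\{X>\tau\}}.$$

Since $v_\mu'$ is increasing, $\vartheta-\tilde\vartheta$ has a constant sign. Hence

$$\|\vartheta-\tilde\vartheta\|_1=|1-\mathbb E[\tilde\vartheta]|\le\|\bar\vartheta-\tilde\vartheta\|_1,$$

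and so $\|\bar\vartheta-\vartheta\|_1\le2\|\bar\vartheta-\tilde\vartheta\|_1$. By (3.5), $\bar\vartheta\ge\chi$, whence $\|\bar\vartheta-\chi\|_1=1-\mathbb E[\chi]=m(\tau)$.

Because $r\le\tau/4$, the variable $X_\lambda-\tau/2$ is positive on $\{X>\tau\}$ and negative on $\{X\le0\}$. On both sets, its modulus is at least $(\tau+|X|)/8$. By (2.3) and $\mathbb P(X\le0)\ge\beta$,

$$\|\chi-\tilde\vartheta\|_1\le a\,\mathbb P(0<X\le\tau)+8I_\mu(\tau)\le m(\tau)+8I_\mu(\tau).$$

Altogether, $\|\bar\vartheta-\vartheta\|_1\le4m(\tau)+16I_\mu(\tau)$, and (3.6) yields (3.4).

If instead $m(\tau)=a(\beta-\mathbb P(X<-\tau))$, take $\tilde\vartheta:=v_\mu'(X_\lambda+\tau/2)$ and $\chi:=a_1+a1_{\{X\ge-\tau\}}\ge\bar\vartheta$. The same estimates hold, with $\{-\tau\le X<0\}$ in place of $\{0<X\le\tau\}$. ∎

**PROPOSITION 3.4.** *Under the hypotheses of Lemma 3.3,*

$$G_\lambda(X_0,X_1)\le880\,\ell(\lambda)\,\Psi(\mu)\big(r+\Psi(\mu)/\kappa\big).$$

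*Proof.* We apply Lemma 3.3 with the larger radius $r':=r+\Psi(\mu)/\kappa$. Since $\Psi(\mu)<\kappa r'$, there are $\tau>0$ for which

$$\psi:=\min\{\kappa\tau,m(\tau)\}+I_\mu(\tau)<\kappa r'.$$

If $\tau<4r'$, then $I_\mu(r')\le4I_\mu(\tau)\le4\psi$, and (3.3) gives $G_\lambda\le880\,\ell(\lambda)r'\psi$. If $\tau\ge4r'$, then $\kappa\tau>\psi$. Hence $\psi=m(\tau)+I_\mu(\tau)$, and (3.4) gives $G_\lambda\le32r'\psi$. Take the infimum over these $\tau$. ∎

## 4. Convergence of Minimizers and Stationary Points.

We first note that [10, Thm. 6.7] holds with an error bound and without complete continuity of $S$.

**PROPOSITION 4.1.** *Every minimizer $z_\mu$ of $f_\mu$ over $\mathcal Z_{\rm ad}$ satisfies*

$$f(z_\mu)-\inf_{\mathcal Z_{\rm ad}}f\le\mu\big(1+\ln(1+a\|g(z_\mu)\|_1/\mu)\big).$$

*If $\mu_k\downarrow0$ and $z_{\mu_k}\rightharpoonup z^\star$, then $z^\star$ solves (1.1).*

*Proof.* We have $f_\mu(z_\mu)\le f_\mu(z)\le f(z)$ for all $z\in\mathcal Z_{\rm ad}$, so the estimate follows from (3.2). Along a weakly convergent sequence, $\|g(z_{\mu_k})\|_1$ is bounded. The sequence is thus minimizing, and weak lower semicontinuity applies. ∎

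Now fix $z^\star\in\mathcal Z_{\rm ad}\cap\operatorname{dom}\wp$ and $R\in(0,\infty]$, and put $\mathcal B:=\{z\in\mathcal Z_{\rm ad}:\|z-z^\star\|\le R\}$.

**ASSUMPTION 4.2** (Local properties of $g$).

1. *(Weak convexity.) There is $\rho\ge0$ such that, for all $z^0,z^1\in\mathcal B$, $\lambda\in(0,1)$, and $z^\lambda:=(1-\lambda)z^0+\lambda z^1$,*
$$\mathcal R\big(g(z^\lambda)-(1-\lambda)g(z^0)-\lambda g(z^1)\big)\le\tfrac\rho2\lambda(1-\lambda)\|z^1-z^0\|^2 .$$
2. *(Lipschitz bound.) There is $L>0$ such that $\|g(z)-g(z^\star)\|_\infty\le L\|z-z^\star\|$ for all $z\in\mathcal B$.*

The first condition holds with $\rho=0$ if $g$ is almost surely convex. It holds with $\rho=a_2M$ if $g$, as a map into $L^1$, has an $M$-Lipschitz derivative. Both conditions hold for small $R$ if $g:Z\to L^\infty$ is twice continuously differentiable, which is the setting of the Newton method in [10, Section 5].

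We call $z_\mu\in\mathcal Z_{\rm ad}\cap\operatorname{dom}\wp$ *stationary* for $f_\mu$ if

$$\liminf_{s\downarrow0}s^{-1}\big(f_\mu(z_\mu+s(z-z_\mu))-f_\mu(z_\mu)\big)\ge0\qquad\forall\,z\in\mathcal Z_{\rm ad}.$$

For differentiable data, this is the optimality system [10, (4.5)].

**LEMMA 4.3.** *Let Assumption 4.2.1 hold and let $z\in\mathcal B\cap\operatorname{dom}\wp$. If $z_\mu$ minimizes $f_\mu$ over $\mathcal B$, then for all $\lambda\in(0,1]$,*

$$f(z_\mu)-f(z)\le G_\lambda(g(z),g(z_\mu))+\tfrac{\lambda\rho}2\|z_\mu-z\|^2. \tag{4.1}$$

*If $z_\mu\in\mathcal B$ is stationary for $f_\mu$, then (4.1) holds with $\lambda=1$.*

*Proof.* Take $z^0=z$, $z^1=z_\mu$, $X_i=g(z^i)$, and $\lambda<1$. By (2.4) and Assumption 4.2.1,

$$\mathcal R_\mu(g(z^\lambda))\le\mathcal R_\mu(X_\lambda)+\tfrac\rho2\lambda(1-\lambda)\|z_\mu-z\|^2.$$

Together with the convexity of $\wp$, this yields

$$\frac{f_\mu(z^\lambda)-f_\mu(z_\mu)}{1-\lambda}\le f(z)-f(z_\mu)+G_\lambda(X_0,X_1)+\tfrac{\lambda\rho}2\|z_\mu-z\|^2.$$

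The left side is nonnegative at a minimizer. At a stationary point, its lower limit as $\lambda\uparrow1$ is nonnegative. ∎

In the rest of this section, $\Psi$ is formed with $X=g(z^\star)$, any $\beta$-quantile of $X$, and $\kappa=\alpha/L^2$. We can now prove the main result.

**THEOREM 4.4.** *Let Assumption 4.2.1 hold, and suppose that for some $\alpha>0$,*

$$f(z)\ge f(z^\star)+\tfrac\alpha2\|z-z^\star\|^2\qquad\forall\,z\in\mathcal B. \tag{4.2}$$

*Put $\Lambda:=1+\ln(2+2\rho/\alpha)$. For every $\mu>0$, every minimizer $z_\mu$ of $f_\mu$ over $\mathcal B$ satisfies*

$$\tfrac\alpha2\|z_\mu-z^\star\|^2\le f(z_\mu)-f(z^\star)\le2\Lambda\mu. \tag{4.3}$$

*If Assumption 4.2.2 holds as well, then, with an absolute constant $C$,*

$$\|z_\mu-z^\star\|\le C\Lambda\frac L\alpha\Psi(\mu),\qquad f(z_\mu)-f(z^\star)\le C\Lambda^2\frac{L^2}\alpha\Psi(\mu)^2. \tag{4.4}$$

*Proof.* Write $d:=\|z_\mu-z^\star\|$ and $e:=f(z_\mu)-f(z^\star)$, and assume $d>0$. Apply (4.1) with $z=z^\star$ and $\lambda=\alpha/(2\alpha+2\rho)$. Then $\ell(\lambda)\le\Lambda$, and (4.2) gives $\lambda\rho d^2/2\le\alpha d^2/4\le e/2$. Hence

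$$e\le2G_\lambda(g(z^\star),g(z_\mu)). \tag{4.5}$$

Proposition 3.2 now proves (4.3).

Under Assumption 4.2.2, Proposition 3.4 with $r=Ld$ gives

$$e\le1760\,\Lambda\,\Psi(\mu)\big(Ld+\Psi(\mu)/\kappa\big).$$

Moreover, $\kappa(Ld)^2=\alpha d^2\le2e$. Thus $x:=\sqrt{\kappa e}/\Psi(\mu)$ satisfies $x^2\le1760\Lambda(\sqrt2x+1)$, so $x$ is at most an absolute multiple of $\Lambda$. This proves the second estimate in (4.4). The first then follows from (4.2). ∎

If $R<\infty$, minimizers over $\mathcal B$ exist by weak compactness. By (4.3), they are local minimizers over $\mathcal Z_{\rm ad}$ for small $\mu$.

For nonconvex problems, algorithms usually deliver only stationary points, a case not covered by [10]; see Remark 6.9 there. We treat it by means of the slope

$$|\nabla f|(z):=\limsup_{\mathcal Z_{\rm ad}\ni z'\to z}\frac{(f(z)-f(z'))_+}{\|z-z'\|}.$$

The use of Ekeland's principle to turn a model error into a slope bound follows Drusvyatskiy, Ioffe, and Lewis [7].

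**THEOREM 4.5.** *Let Assumption 4.2 hold. Suppose that, for some $\alpha>0$, we have $|\nabla f|(z)\ge\alpha\|z-z^\star\|$ on $\mathcal B\cap\operatorname{dom}\wp$. Then every stationary point $z_\mu$ of $f_\mu$ with $\|z_\mu-z^\star\|\le R/2$ satisfies, with an absolute constant $C$,*

$$\|z_\mu-z^\star\|\le C\Big(1+\frac\rho\alpha\Big)\frac L\alpha\Psi(\mu).$$

*Proof.* Let $d:=\|z_\mu-z^\star\|>0$, and define

$$\mathcal C:=\{z\in\mathcal Z_{\rm ad}:\|z-z^\star\|\le2d\},\qquad\Phi:=f+\tfrac\rho2\|\cdot-z_\mu\|^2.$$

Lemma 4.3 and Proposition 3.4, with $\lambda=1$ and $r=2Ld$, show that

$$\Phi(z_\mu)\le\inf_{\mathcal C}\Phi+\varepsilon,\qquad\varepsilon:=880\,\Psi(\mu)\big(2Ld+\Psi(\mu)/\kappa\big).$$

Set $\eta:=\alpha d/(2\alpha+2\rho)\le d/2$. The function $\Phi$ is lower semicontinuous on the complete space $\mathcal C$. Ekeland's principle [8] therefore provides $\hat z\in\mathcal C$ with $\|\hat z-z_\mu\|\le\eta$ that minimizes $\Phi+(\varepsilon/\eta)\|\cdot-\hat z\|$ over $\mathcal C$. Since $\|\hat z-z^\star\|<2d$, the ball constraint is inactive, and

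$$\alpha(d-\eta)\le|\nabla f|(\hat z)\le\varepsilon/\eta+\rho\eta .$$

Thus $\alpha d^2\le4(1+\rho/\alpha)\varepsilon$. For $x:=\kappa Ld/\Psi(\mu)$, this reads $x^2\le3520(1+\rho/\alpha)(2x+1)$, and the assertion follows. ∎

**REMARK 4.6.** *Suppose that, in Theorem 4.4, Assumption 4.2.2 holds only with $\|\cdot\|_p$ for some $p\in(1,\infty)$. Then $\|z_\mu-z^\star\|=O(\Psi(\mu)^{1-1/p})$ as $\mu\downarrow0$.*

*To see this, truncate $g(z_\mu)-g(z^\star)$ at the level $r=Ld\,\Psi^{-1/p}$. The truncation error in $L^1$ is at most $(Ld)^pr^{1-p}=Ld\,\Psi^{1-1/p}$. For $\lambda\le1/2$, the map $G_\lambda(X_0,\cdot)$ is $4a_2$-Lipschitz on $L^1$. Hence (4.5) and Proposition 3.4 give $d^2=O(d\,\Psi^{1-1/p}+\Psi^2)$. We do not claim that this exponent is optimal.*

## 5. Sharpness and Evaluation of the Rate.

We next show that the order in (4.4) cannot be improved for any distribution.

**THEOREM 5.1.** *Fix a probability law on $\mathbb R$ with finite mean, one of its $\beta$-quantiles $t$, and $\alpha,L>0$. Form $\Psi$ with $\kappa=\alpha/L^2$. There is an $\alpha$-strongly convex problem (1.1) on $Z=\mathcal Z_{\rm ad}=\mathbb R$ that satisfies Assumption 4.2 with $\rho=0$ and $R=\infty$, for which $g(z^\star)$ has the given law and*

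$$|z_\mu-z^\star|\ge\frac{L}{8\alpha}\Psi(\mu),\qquad f(z_\mu)-f(z^\star)\ge\frac{L^2}{128\alpha}\Psi(\mu)^2\qquad\forall\,\mu>0.$$

*Proof.* Let $\Omega=(0,1)$ with Lebesgue measure, and let $X$ be the quantile function of the law. Put $Y:=X-t$ and $\xi:=1_{(\beta,1)}$. Almost surely, $Y\ge0$ on $\{\xi=1\}$ and $Y\le0$ on $\{\xi=0\}$. Hence $\vartheta^\star:=a_1+a\xi$ belongs to $\partial\mathcal R(X)$. Let $c:=\mathbb E[\vartheta^\star\xi]\in(0,1]$ and define

$$g(z):=X+Lz(\xi-c),\qquad\wp(z):=\tfrac\alpha2z^2.$$

Assumptions 2.2 and 4.2 hold. Moreover, $f(z)\ge\mathbb E[\vartheta^\star g(z)]+\frac\alpha2z^2=f(0)+\frac\alpha2z^2$. So $z^\star=0$ and (4.2) holds.

Let $\vartheta:=\nabla\mathcal R_\mu(g(z_\mu))$ and $u:=\alpha z_\mu/L$. The equations $f_\mu'(z_\mu)=0$ and $\mathbb E[\vartheta^\star-\vartheta]=0$ give

$$u=\mathbb E[(a_2-\vartheta)\xi]=\mathbb E[(\vartheta-a_1)(1-\xi)]>0. \tag{5.1}$$

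With $r:=Lz_\mu=u/\kappa$, we have $\vartheta=v_\mu'(Y+r\xi-\sigma)$ for some $\sigma\in\mathbb R$. Put $\tau:=\max\{r,|\sigma|/2\}$. By (5.1) and (2.3),

$$2u\ge\mathbb E[T_\mu(Y+r\xi-\sigma)]\ge\mathbb E\Big[\frac\mu{2\delta+3\tau+|Y|}\Big]\ge\frac{I_\mu(\tau)}3 .$$

To bound the other term in (1.3), we distinguish three cases.

- If $\tau=r$, then $\kappa\tau=u$.
- If $\sigma=2\tau$, the argument of $v_\mu'$ is nonpositive on $\{\xi=1,\,Y\le\tau\}$, so $a_2-\vartheta\ge a/2$ there. This event has probability $\mathbb P(Y\le\tau)-\beta$. By (5.1), $m(\tau)\le2u$.
- If $\sigma=-2\tau$, then $\vartheta-a_1\ge a/2$ on $\{\xi=0,\,Y\ge-\tau\}$. This event has probability $\beta-\mathbb P(Y<-\tau)$, and again $m(\tau)\le2u$.

In all cases, $\Psi(\mu)\le2u+6u=8\alpha z_\mu/L$. The objective estimate follows from (4.2). ∎

By strong convexity, the example also satisfies the hypotheses of Theorem 4.5. It can be realized with the Dirichlet problem $-\Delta S(z)=z$ and $Z=L^2(D)$. For a normalized eigenfunction $e_1$ with eigenvalue $\lambda_1$, replace the scalar $z$ in $g$ by $\lambda_1(S(z),e_1)=(z,e_1)$, and take $\wp=\frac\alpha2\|\cdot\|^2$.

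We now evaluate $\Psi$. The symbol $\asymp$ denotes two-sided bounds with positive constants for small arguments.

**PROPOSITION 5.2.** *Fix $X$, $t$, and $\kappa$, put $Y:=X-t$, and let $\mu\downarrow0$.*

1. *For some $c>0$, we have $c\mu\le\Psi(\mu)\le2\sqrt{\kappa\mu}$. If $\mathbb P(Y<0)<\beta<\mathbb P(Y\le0)$, then $\Psi(\mu)\asymp\sqrt\mu$.*
2. *$\Psi(\mu)=o(\sqrt\mu)$ if and only if $\mathbb P(Y=0)=0$ or $m(\tau)=o(\tau)$ as $\tau\downarrow0$.*
3. *$\Psi(\mu)=O(\mu)$ if and only if the $\beta$-quantile is not unique or $\mathbb E[|Y|^{-1}]<\infty$.*
4. *If $\mathbb P(|Y|\le s)=O(s^k)$, then $\Psi(\mu)=O(\mu^{1/(2-k)})$ for $0<k<1$, and $\Psi(\mu)=O(\mu\ln(1/\mu))$ for $k=1$.*
5. *Suppose that $\mathbb P(0\le\pm Y\le s)\asymp s^{k_\pm}$ with $k_\pm>0$. Put $k:=\min\{k_+,k_-\}$ and $K:=\max\{1,k_+,k_-\}$. Then*
$$\Psi(\mu)\asymp\begin{cases}\mu^{K/(K+1-k)},&k<1,\\ \mu\ln(1/\mu),&k=1,\\ \mu,&k>1.\end{cases}$$

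*Proof.* 1. The upper bound follows from $I_\mu(\tau)\le\mu/\tau$. For the lower bound, choose $\tau_0$ with $m(\tau_0)>0$. For $\tau\ge\tau_0$, the first term in (1.3) is bounded away from zero. For $\tau\le\tau_0$, we have $I_\mu(\tau)\ge c\mu$. Under the additional hypothesis, $m$ is bounded away from zero, and the claim follows from

$$I_\mu(\tau)\ge\mathbb P(Y=0)\,\frac{\mu}{\delta+\tau}. \tag{5.2}$$

2. If $\mathbb P(Y=0)=0$, dominated convergence gives $I_\mu(\epsilon\sqrt\mu)=o(\sqrt\mu)$ for every $\epsilon>0$. If $m(\tau)=o(\tau)$, take $\tau=\sqrt\mu/\epsilon$. In both cases, letting $\epsilon\downarrow0$ shows that $\Psi(\mu)=o(\sqrt\mu)$.

Conversely, suppose that $\mathbb P(Y=0)>0$ and $\Psi(\mu)=o(\sqrt\mu)$. Let $\tau_\mu$ attain the infimum in (1.3) within a factor of two. By (5.2), $\tau_\mu/\sqrt\mu\to\infty$. Hence the minimum in (1.3) eventually equals $m(\tau_\mu)$, and $m(\sqrt\mu)\le m(\tau_\mu)=o(\sqrt\mu)$.

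3. If the quantile is not unique, then $m(\tau)=0$ for some $\tau>0$, so $\Psi(\mu)\le\mu/\tau$. Letting $\tau\downarrow0$ shows that always $\Psi(\mu)\le\mu\mathbb E[|Y|^{-1}]$. Conversely, a unique quantile means that $m(\tau)>0$ for all $\tau>0$. Then $\Psi(\mu)=O(\mu)$ forces $\tau_\mu\to0$. Fatou's lemma applied to $I_\mu(\tau_\mu)/\mu$ gives $\mathbb E[|Y|^{-1}]<\infty$.

4. We have

$$I_\mu(\tau)=\mu\int_0^\infty\frac{\mathbb P(|Y|\le s)}{(\delta+\tau+s)^2}\,\mathrm ds. \tag{5.3}$$

This is $O(\mu\tau^{k-1})$ for $k<1$ and $O(\mu\ln(1/\tau))$ for $k=1$. Choose $\tau=\mu^{1/(2-k)}$.

5. The case $k>1$ follows from 1 and 3. Otherwise, note that $\mathbb P(Y=0)=0$ and $\min\{\kappa\tau,m(\tau)\}\asymp\tau^K$, so only small $\tau$ matter. For $k<1$, (5.3) gives $I_\mu(\tau)\asymp\mu(\delta+\tau)^{k-1}$. The increasing and the decreasing term balance at $\tau=\mu^{1/(K+1-k)}\gg\delta$. For $k=1$, we have $I_\mu(\tau)\asymp\mu\ln(1/(\delta+\tau))$. The upper bound is in 4, and the lower bound follows by considering $\tau\le\mu^{1/(2K)}$ and $\tau>\mu^{1/(2K)}$ separately. ∎

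**REMARK 5.3.** *By Theorem 5.1, the factor $\ln(1/\mu)$ is unavoidable in the worst case even for a uniform or Gaussian optimal loss. Part 5 shows that the order of $\mathbb P(|Y|\le s)$ alone does not determine the rate. For example, $(k_+,k_-)=(\frac12,1)$ gives $\mu^{2/3}$, whereas $(\frac12,2)$ gives $\mu^{4/5}$.*

## 6. Rates for Almost All Data.

For convex quadratic problems with finitely many controls, slow convergence requires exceptional data. In this section, $Z=\mathcal Z_{\rm ad}=\mathbb R^n$, and $g$ is a random convex polynomial of degree at most two with coefficients bounded by $M$. This covers quadratic tracking for uniformly elliptic linear PDEs with $n$ actuators and uniformly bounded data. We take

$$\wp(z)=\tfrac\gamma2|z|^2-p\cdot z,\qquad\gamma>0.$$

We fix $a_1$ and regard $(p,\beta)$ as parameters, so that $a=(1-a_1)/(1-\beta)$.

Define $\phi:\mathbb R\to(0,1)$ by $s=(1-\phi(s))^{-1}-\phi(s)^{-1}$. By (2.2), $v_\mu'(s)=a_1+a\phi(s/\delta)$. The next lemma combines averaging with Bézout's theorem, an idea that Dedieu, Malajovich, and Shub [6] used for the curvature of central paths in linear programming.

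**LEMMA 6.1.** *Let $y$ be a random polynomial of degree at most two on $\mathbb R^{n+1}$ with coefficients bounded by $M'$, and let $\mathcal K\subset\mathbb R^{n+1}$ be a ball. Put*

$$N_\delta(x):=\mathbb E[\phi(y(x)/\delta)\nabla y(x)].$$

*Let $H^j_\delta(x)$ be the Jacobian $DN_\delta(x)$ with its $j$th column replaced by $\partial_\delta N_\delta(x)$. Then there is $C=C(n,M',\mathcal K)$ such that*

$$\int_{\mathcal K}|\det H^j_\delta(x)|\,\mathrm dx\le C\ln(1+C/\delta)\qquad\forall\,\delta>0.$$

*Proof.* See Appendix A. ∎

**THEOREM 6.2.** *In the setting of this section, let $Q\subset\mathbb R^n\times(0,1)$ be compact. There is $C=C(n,M,\gamma,a_1,Q)$, independent of $\mathbb P$, such that*

$$\int_Q\ \sup_{0<\nu\le\mu}|z_\nu-z^\star|\ \mathrm dp\,\mathrm d\beta\le C\mu\ln(1/\mu)\qquad\forall\,\mu\in(0,\tfrac12]. \tag{6.1}$$

*For each $\mathbb P$ and almost every $(p,\beta)$, we have $|z_\mu-z^\star|=O(\mu\ln^{2+\epsilon}(1/\mu))$ for every $\epsilon>0$.*

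*Proof.* Write $x=(z,s)$ and put

$$q(z):=\frac{a_1\mathbb E[g(z)]+\frac\gamma2|z|^2}{1-a_1},\qquad y(x):=g(z)+q(z)-s.$$

The pair $(z_\mu,\mathcal S_\mu(g(z_\mu)))$ is the unique solution $(z,t)$ of

$$\mathbb E[\phi]=1-\beta,\qquad\mathbb E[(a_1+a\phi)\nabla g(z)]+\gamma z=p,$$

where $\phi$ is evaluated at $(g(z)-t)/\delta$. Substitute $s=t+q(z)$ and use $a\mathbb E[\phi]=1-a_1$. The system becomes

$$N_\delta(x)=w,\qquad w:=\Big(\frac{1-\beta}{1-a_1}\,p,\ \beta-1\Big).$$

The map $(p,\beta)\mapsto w$ is a diffeomorphism. Let $W$ be the image of $Q$, and denote the solution by $x_\delta(w)$.

For $w\in W$ and $\delta\le1/(1-a_1)$, these solutions lie in a ball $\mathcal K$ that depends only on the listed quantities. Indeed, $z$ is bounded because $g$ is convex and $\mathbb E[g(z_\mu)]+\wp(z_\mu)\le f_\mu(0)\le M$. The first equation then gives $|t+\delta\phi^{-1}(1-\beta)|\le\|g(z)\|_\infty$.

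Next, consider

$$DN_\delta=\mathbb E[\phi(y/\delta)\nabla^2y]+\mathbb E[\delta^{-1}\phi'(y/\delta)\nabla y\nabla y^\top]. \tag{6.2}$$

Both terms are positive semidefinite. The first is positive on vectors with nonzero $z$-component, and the second is positive on $(0,1)$. So $DN_\delta$ is positive definite. By the implicit function theorem, $x_\delta(w)$ is $C^1$, with $\partial_\delta x_\delta=-(DN_\delta)^{-1}\partial_\delta N_\delta$. Cramer's rule, the substitution $w=N_\delta(x)$, and Lemma 6.1 yield

$$\int_W|\partial_\delta x_\delta(w)|\,\mathrm dw\le\sum_{j=1}^{n+1}\int_{\mathcal K}|\det H^j_\delta(x)|\,\mathrm dx\le C\ln(1+C/\delta).$$

By (4.3), $z_\nu\to z^\star$ as $\nu\downarrow0$. Since $a\ge1-a_1$, it follows that

$$\sup_{0<\nu\le\mu}|z_\nu-z^\star|\le\int_0^{\mu/(1-a_1)}|\partial_\delta x_\delta(w)|\,\mathrm d\delta .$$

Integrating over $W$ proves (6.1). Finally, (6.1) shows that $\sum_{j\ge1}2^jj^{-2-\epsilon}\sup_{\nu\le2^{-j}}|z_\nu-z^\star|$ is integrable over every compact $Q$, and hence finite almost everywhere. Taking a sequence $\epsilon\downarrow0$ gives the last assertion. ∎

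**REMARK 6.3.** *The bound (6.1) applies to singular measures, and to empirical measures uniformly in the sample size. Its constant depends on $n$, so it is not a mesh-independence result.*

## 7. An Elliptic Model Problem.

We return to infinite-dimensional controls. Let $D$ be a bounded Lipschitz domain, partitioned into subdomains $D_1,\dots,D_d$. Let $c=(c_1,\dots,c_d)$ be a random vector with a bounded density and compact support in $(0,\infty)^d$. For $z\in Z=L^2(D)$, let $u(c,z)\in H^1_0(D)$ solve

$$-\operatorname{div}\Big(\sum_{i=1}^dc_i1_{D_i}\nabla u\Big)=z .$$

Given $\hat q\in L^2(D)$ and $\gamma>0$, set $g(z):=\frac12\|u(c,z)-\hat q\|^2$ and $\wp(z):=\frac\gamma2\|z\|^2$, with norms in $L^2(D)$. The test problem of [10, Section 7], before discretization, is the case $c_i=1+\eta_i\omega_i$ with $\omega$ uniform on $(-1,1)^d$, $\hat q=1$, and $\mathcal Z_{\rm ad}=Z$.

**COROLLARY 7.1.** *If the solution $z^\star$ is nonzero, then*

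$$\|z_\mu-z^\star\|=O(\mu^{2/3}),\qquad f(z_\mu)-f(z^\star)=O(\mu^{4/3}).$$

*The hypothesis holds whenever $\hat q=1$ and $\mathcal Z_{\rm ad}=Z$.*

*Proof.* The loss is convex, so Assumption 4.2.1 and (4.2) hold globally with $\rho=0$ and $\alpha=\gamma$. Uniform ellipticity gives Assumption 2.2, as well as Assumption 4.2.2 for $R=1$. By (4.3), $z_\mu$ lies in this ball for small $\mu$. In view of Theorem 4.4 and Proposition 5.2.4, it suffices to show that

$$\mathbb P(|g(z^\star)-t|\le\epsilon)=O(\sqrt\epsilon). \tag{7.1}$$

Write $c=e/s$ with $|e|=1$ and $s>0$. The pair $(e,s)$ ranges over a compact set and has a bounded density with respect to surface measure times Lebesgue measure. Since $u(c,z^\star)=s\,u(e,z^\star)$,

$$g(z^\star)=\tfrac12s^2\|u(e,z^\star)\|^2-s\,(u(e,z^\star),\hat q)+\tfrac12\|\hat q\|^2 .$$

As $z^\star\ne0$, continuity and compactness bound the leading coefficient below by some $A>0$. Completing the square shows that, for fixed $e$, the set $\{s:|g(z^\star)-t|\le\epsilon\}$ has measure at most $2\sqrt{2\epsilon/A}$. Integration over $e$ proves (7.1).

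Finally, let $\hat q=1$ and $\mathcal Z_{\rm ad}=Z$. The quantity $(u(c,1),1)=\sum_ic_i\int_{D_i}|\nabla u(c,1)|^2\,\mathrm dx$ has a positive lower bound $b$ on the support of $c$. For the constant control $\epsilon>0$, we thus have $f(\epsilon)\le f(0)-b\epsilon+O(\epsilon^2)$. Hence $z^\star\ne0$. ∎

The corollary requires no nondegeneracy of the value-at-risk. We do not claim that $2/3$ is the best exponent for this particular problem. If the optimal loss has a bounded density near its quantile, Proposition 5.2.4 gives $O(\mu\ln(1/\mu))$.

## Appendix A. Proof of Lemma 6.1.

*Proof.* On $\mathcal K$, the polynomial $y$ and its derivatives are bounded by a constant $C_0=C_0(n,M',\mathcal K)$. Put $h(s):=\delta^{-1}\phi'(s/\delta)$ and $\tilde h(s):=|s/\delta|\,h(s)$. Differentiating the equation for $\phi$ and using (2.3), we get

$$0<\phi'(s)=\big((1-\phi(s))^{-2}+\phi(s)^{-2}\big)^{-1}\le\min\{\phi(s),1-\phi(s)\}^2\le(1+|s|)^{-2}.$$

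Since $\phi$ increases from $0$ to $1$, it follows that

$$\int_{\mathbb R}h(s)\,\mathrm ds=1,\qquad\int_{-C_0}^{C_0}\tilde h(s)\,\mathrm ds\le2\ln(1+C_0/\delta). \tag{A.1}$$

The $j$th column of $H^j_\delta$ is $-\mathbb E[(y/\delta)h(y)\nabla y]$. By (6.2), each column $i\ne j$ is the sum of a bounded vector and $\mathbb E[h(y)\,\partial_iy\,\nabla y]$. We expand the determinant multilinearly, using independent copies $y_0,\dots,y_n$ of $y$ for the expectations in different columns. A Laplace expansion along the gradient columns then gives

$$|\det H^j_\delta|\le C\sum_{k=0}^n\ \sum_{|J|=k+1}\mathbb E\Big[\tilde h(y_0)\prod_{i=1}^kh(y_i)\,\Big|\det\frac{\partial(y_0,\dots,y_k)}{\partial x_J}\Big|\Big],$$

where $J$ runs over subsets of $\{1,\dots,n+1\}$.

Fix $k$, $J$, a realization of $y_0,\dots,y_k$, and the coordinates outside $J$. The map $P:x_J\mapsto(y_0,\dots,y_k)$ is polynomial of degree at most two. By Bézout's inequality [3, Section 11.5], each value has at most $2^{k+1}$ preimages at which $\det DP\ne0$. The area formula [9, Section 3.3] therefore gives

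$$\int_A F(P(x_J))\,|\det DP(x_J)|\,\mathrm dx_J\le2^{k+1}\int_{P(A)}F(s)\,\mathrm ds$$

for every compact set $A$ and every nonnegative Borel function $F$.

Apply this with the corresponding slice of $\overline{\mathcal K}$ as $A$ and with $F(s)=\tilde h(s_0)\prod_{i=1}^kh(s_i)$. By (A.1), the right side is at most $2^{k+2}\ln(1+C_0/\delta)$. This bound does not depend on the realization or the frozen coordinates. Integrating over those coordinates, taking expectations, and summing over $k$ and $J$ completes the proof. ∎
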